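# The Error Exponent of PAC Codes under Sequential Decoding with Bounded Average Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the trade-off between rate and error exponent for polarization-adjusted convolutional (PAC) codes whose sequential decoder makes a bounded average number of visits per bit. The channel is any binary memoryless symmetric channel with capacity strictly between 0 and 1. The convolution is time-invariant, random and of full length, and the rate profile is free. The trade-off is a limit formula in the Gallager functions of intervals of bit-channels. A search-limited Fano decoder approaches it, and no decoder that is sequential in the sense of Jacobs and Berlekamp exceeds it with subexponential average computation. On a channel-dependent interval of rates above the critical rate, the exponent equals the sphere-packing exponent. At these rates PAC codes of length $N$ come arbitrarily close to the best exponent of any code, using $O(N\log^2N)$ arithmetic operations on average. The exponent is positive at every rate below capacity. The gap to capacity needed for a small exponent $E$ is, within channel-dependent constant factors, the gap of the polarized cutoff rate at length about $1/E$.

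## I. Introduction

Sequential decoding is attractive because its effort adapts to the noise. PAC codes [1] place a rate-one convolution in front of the polar transform, and at short lengths their error rates under sequential decoding are close to the finite-length limits [1], [3]. Arıkan [1] asked for the best performance attainable by these codes and for an understanding of their computation. He noted that the classical argument does not settle whether a single sequential decoder can operate cheaply above the cutoff rate $R_0$.

Moradi [2] studied how the bias, the threshold spacing and a limit on the search control the average number of visits per bit (ANV). He proposed the bit-channel cutoff rates as the bias, derived a Pareto bound on the computation, and left a tight bound on the error probability as an open problem. His derivation treats the branch metrics as independent. They are not: for length 2 on an erasure channel, the second bit-channel is erased only if the first one is. Later work used guessing and polarized cutoff rates to constrain and design rate profiles [4], [5].

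We answer these questions at the level of error exponents, with no independence assumption. The dependence is handled by treating each *interval* of bit-channels as one channel. For PAC codes with a random full-length convolution on a binary memoryless symmetric (BMS) channel, we obtain three results.

First, we find the supremum $R(E)$ of the rates at which exponent $E$ is compatible with bounded ANV (Theorems 1 and 2). It is a minimum over partitions of the bit-channels into intervals. The same minimization produces the rate profile and the bias.

Second, this trade-off coincides with the random-coding exponent up to a rate strictly above the critical rate (Theorem 3). Between these two rates no code and no decoder has a better exponent. We know of no earlier scheme with polynomial average decoding time that has this property on the binary symmetric or binary-input Gaussian channel. Concatenated and expander codes [12], [13] have worst-case time guarantees, which we do not claim, but smaller proven exponents.

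Third, $R(E)$ tends to capacity as $E\to0$, and we find the order of the gap (Theorem 4). A single search-limited sequential decoder therefore works above $R_0$ with bounded ANV and exponentially small error probability. Close to capacity, however, its exponent is not optimal.

The upper bound starts from Gallager's analysis of the Fano algorithm [8], as does [2]. The lower bound on computation adapts the list and guessing arguments of [6], [7]. Our inequality for interval cutoff rates extends the one-step improvement in [10], [11]. The comparison with the erasure channel in Theorem 4 follows an idea of [14].

Logarithms are to base 2. We write $\mathbf u^i=(u_1,\dots,u_i)$, $(a,b]=\{a+1,\dots,b\}$ and $x^+=\max(x,0)$. Sums over continuous outputs are integrals.

Section II fixes the model, and Section III gives the design rule. Sections IV and V prove the matching bounds. Sections VI and VII evaluate the trade-off above the critical rate and near capacity, and Section VIII concludes. The proofs are in the Appendix.

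## II. Preliminaries

Let $W$ be a BMS channel with capacity $0<I(W)<1$ and Bhattacharyya parameter $z=Z(W)$. Let $E_0(\rho,W)$ be Gallager's function for uniform inputs. The cutoff rate is $R_0=E_0(1,W)$, the critical rate is $R_{\rm cr}=\partial_\rho E_0(1,W)$, and
$$E_r(R)=\max_{0\le\rho\le1}\,[E_0(\rho,W)-\rho R].$$
For $R\ge R_{\rm cr}$ this is the sphere-packing exponent, which no sequence of codes exceeds [8].

### A. PAC coding scheme

Let $N$ be a power of two, and let $\mathcal A\subseteq(0,N]$ be a deterministic data set of size $K$. The carrier $\mathbf v$ holds uniform data on $\mathcal A$ and frozen values elsewhere. The encoder computes
$$u_i=\sum_{j=0}^{i-1}c_jv_{i-j},\qquad \mathbf x=\mathbf u\mathbf F^{\otimes\log N},\qquad \mathbf F=\begin{bmatrix}1&0\\1&1\end{bmatrix},$$
over $\mathbb F_2$, with $c_0=1$. The channel output is $\mathbf y$.

In the *PAC ensemble*, $c_1,\dots,c_{N-1}$ and the frozen values are independent fair bits known to the decoder. Thus $\mathbf u$ is uniform, and $(\mathbf u,\mathbf y)$ is independent of $\mathbf c$. We denote the law of $(\mathbf u,\mathbf y)$ by $P$. If $\tilde{\mathbf v}$ first differs from $\mathbf v$ at $i$, then for $j>i$,
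$$\tilde u_j+u_j=c_{j-i}+\text{a function of }(\tilde{\mathbf v}+\mathbf v,\,c_1,\dots,c_{j-i-1}).\tag{1}$$

### B. Sequential decoding

The nodes at depth $b$ of the code tree are the prefixes $\tilde{\mathbf u}^b$ that are consistent with the frozen values. A decoder visits nodes. It then either declares failure or outputs a leaf whose whole path it has visited.

Following [6], [7], we call a decoder *sequential* if it does not look ahead. Precisely, for every $b$ the nodes it visits at depth $b$ form an initial segment of an ordering determined by $\mathbf y$, $\mathbf c$ and the frozen values in $(0,b]$. The Fano and stack algorithms have this property, with or without a search limit, as does successive cancellation list decoding. The error probability $P_e$ includes failures. The ANV is the expected number of visits divided by $N$. Both are ensemble averages.

We use the metric of [2],
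$$\Gamma(\tilde{\mathbf u}^i)=\log\frac{P(\mathbf y\mid\tilde{\mathbf u}^i)}{P(\mathbf y)}-B_i=i+\log P(\tilde{\mathbf u}^i\mid\mathbf y)-B_i,\tag{2}$$
where $B_i$ is the accumulated bias. Its value at depth $m$ of the correct path is $\Gamma_m$.

The Fano algorithm visits a node each time it looks forward from that node to its best successor. Let $\Delta$ be the threshold spacing. We use the following standard fact [8, Sec. 6.9]. Consider the correct node at depth $a$, or a node whose path leaves the correct path at that node. It can be visited a $\theta$th time only if its metric satisfies
$$\Gamma\ge\min_{m\ge a}\Gamma_m+(\theta-2)\Delta.\tag{3}$$
The algorithm can stop at a wrong leaf only if (3) holds for that leaf with $\theta=1$.

### C. Interval channels

For $J=(a,b]$, let $W_N^J$ be the channel with input $X=\mathbf u_J$ and output $O=(\mathbf y,\mathbf u^a)$. Singletons give the bit-channels $W_N^{(i)}$. With $\pi(w)=P(X=w\mid O)$, define the conditional Rényi entropy
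$$\Lambda_\rho(J)=\frac1\rho\log\mathbb E\Big[\Big(\sum_w\pi(w)^{\frac1{1+\rho}}\Big)^{1+\rho}\Big],\quad\text{so that}\quad E_0(\rho,W_N^J)=\rho\,(|J|-\Lambda_\rho(J)).\tag{4}$$
Fix a target exponent $E>0$, and put
$$r(J)=\max_{0<\rho\le1}\frac{E_0(\rho,W_N^J)-(1-\rho)NE}{\rho},\tag{5}$$
$$R_N(E)=\frac1N\min\Big\{\sum_{j<k}r(J_j)+\big(r(J_k)-NE\big)^+\Big\}.\tag{6}$$
The minimum is over all partitions of $(0,N]$ into consecutive nonempty intervals $J_1,\dots,J_k$. The number $r(J)$ acts as the cutoff rate of $W_N^J$ for a search limited to $2^{NE}$ visits.

Suppose that $N=M\ell$. Apply the length-$M$ polar transform to each of the $\ell$ consecutive blocks of $\mathbf u$. What remains of the encoder is $M$ separate transforms of length $\ell$. Hence, for $J=(a,b]\subseteq(0,\ell]$ and $MJ=(Ma,Mb]$, the channel $W_N^{MJ}$ is a relabeling of $M$ independent copies of $W_\ell^J$. It follows that $r(MJ)=Mr(J)$ and $R_N(E)\le R_\ell(E)$. We define
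$$R(E)=\lim_{N\to\infty}R_N(E)=\inf_NR_N(E).$$

**Lemma 1.** *Let $\rho_0=E/(1+E)$.*

*(a) We have $0\le r(J)\le|J|$, and $r$ is nondecreasing under inclusion. The maximum in (5) is attained at some $\rho\ge\rho_0$. If $E_0(1,W_N^J)\le NE$, in particular if $|J|\le NE$, it is attained at $\rho=1$.*

*(b) There are $\rho\in(0,1]$ and a law $Q$ of $(X,O)$ with*
$$Q(w\mid O)\propto\pi(w)^{\frac1{1+\rho}},\qquad \frac{dQ}{dP}=2^{-\rho\Lambda_\rho(J)}\,Q(X\mid O)^{-\rho},\tag{7}$$
*for which $h=H_Q(X\mid O)$ and $d=D(Q\|P)$ satisfy*
$$d=\rho(h-\Lambda_\rho(J))\le NE,\qquad |J|-h+d\le r(J).$$

### D. Weight enumerators

Let $\mathcal C_a$ be the span of rows $a+1,\dots,N$ of the polar transform. For $\mathbf z\in[0,1]^N$ put
$$S_a(\mathbf z)=\sum_{\mathbf x\in\mathcal C_a}\prod_jz_j^{x_j}.$$
A scalar argument stands for a constant vector. Expanding the square in (4) gives $2^{\Lambda_1(a,N]}=S_a(z)$.

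Write $\mathcal C'$ and $S'$ for the same objects at length $N/2$. With $z_j'=z_{j+N/2}$, put
$$z_j^-=\frac{z_j+z_j'}{1+z_jz_j'},\qquad z_j^+=z_jz_j'.$$
Writing codewords as $(\mathbf s+\mathbf t,\mathbf t)$ gives
$$S_a(\mathbf z)=\begin{cases}S'_a(\mathbf z^-)\prod_j(1+z_j^+),&a\le N/2,\\ S'_{a-N/2}(\mathbf z^+),&a\ge N/2.\end{cases}$$
By induction,
$$S_a(\mathbf z)=\prod_{i>a}(1+\zeta_i(\mathbf z)),\tag{8}$$
where $\zeta_i$ is the composition of the two maps specified by the binary expansion of $i-1$. Each $\zeta_i$ lies in $[0,1]$ and is nondecreasing in every coordinate.

## III. Design Rule for Bias and Rate Profile

Fix a rate margin $\delta>0$. Let $\kappa(i)$ be the minimum of $\sum r(J)$ over partitions of $(0,i]$ into intervals, with $\kappa(0)=0$. Put
$$k(i)=\min\{\kappa(i),NR_N(E)\},\qquad \beta_i=k(i)-\delta i,\qquad K_i=\Big\lfloor\Big(\min_{i\le j\le N}\beta_j\Big)^+\Big\rfloor.$$
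The data set and the bias are
$$\mathcal A=\{i:K_i>K_{i-1}\},\qquad B_i=\beta_i\ \ (i<N),\qquad B_N=\beta_N+NE.$$
They are computed offline. We assume that $\mathcal A\neq\emptyset$, since otherwise there is nothing to decode.

Let $t=\max\mathcal A$. The decoder treats the last data bit and the frozen bits after it as a single branch. It thus runs the Fano algorithm on the depths
$$\mathcal D=\{0,\dots,t-1\}\cup\{N\}.$$
Every node along a last branch counts as visited whenever that branch is computed. The threshold spacing is $\Delta=2$. The decoder declares failure when the number of visits reaches $\lfloor L\rfloor$, where $L=2^{NE}$. This decoder is sequential in the sense of Section II.

**Lemma 2.** *We have $|\mathcal A\cap(0,i]|=K_i$ and $K\ge N(R_N(E)-\delta)-1$. Moreover,*
$$K_b-K_{a+1}\le\beta_b-\beta_a\qquad\text{if } a+1\in\mathcal A,\ b>a,\tag{9}$$
$$B_b-B_a\le r(a,b]-\delta(b-a)\qquad\text{if } a,b\in\mathcal D,\ a<b.\tag{10}$$

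## IV. Upper Bound on Computation and Error Probability

Fix $a\in\mathcal D$. For $b\ge a$ in $\mathcal D$, let $\pi_b$ be the posterior of $\mathbf u_{(a,b]}$ given $(\mathbf y,\mathbf u^a)$, and put
$$f_b=b-a-(B_b-B_a),\qquad \nu_b(x)=2^{-f_b}\,\#\{w:\pi_b(w)2^{f_b}\ge1/x\},\qquad Y_b=2^{\Gamma_a-\Gamma_b}.$$
The function $\nu_b(x)$ controls the number of wrong nodes whose metric is at least $\Gamma_a-\log x$. The variable $Y_m$ measures a fall of the correct path. The next lemma bounds their joint effect although they are dependent.

**Lemma 3.** *Let $\epsilon=\rho_0^2\delta/2$. For $b,m\ge a$ in $\mathcal D$ and $\theta\ge1$,*
$$\mathbb E\min\{\nu_b(4^{2-\theta}Y_m),L\}\le2\cdot2^{-\rho_0(\theta-1)-\epsilon(b-a)-\epsilon(m-a)}.$$

**Theorem 1.** *For the design of Section III, let $C_b$ be the number of visits at depth $b$, and put*
$$A=\frac4{(1-2^{-\rho_0})(1-2^{-\epsilon})^2}.$$
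*For every $N$ and every $0\le b\le N$,*
$$\mathbb E[C_b]\le2A,\qquad P_e\le9AN\,2^{-NE}.$$
*The decoder uses $O(AN\log^2N)$ real arithmetic operations on average. The same bounds hold when all frozen values are zero.*

Markov's inequality gives the Pareto bound $\Pr(C_b\ge x)\le2A/x$. It also gives a single convolution for which the ANV, the average number of operations and $P_e$ are all at most four times their ensemble averages.

## V. Lower Bound and the Exact Trade-off

In the next two lemmas $\ell$ is fixed and $N=M\ell\to\infty$. Consider any sequence of data sets and sequential decoders that satisfies
$$P_e\le2^{-NE'}\ \text{ for some fixed }E'>E\text{ and all large }N,\qquad \mathrm{ANV}\le2^{o(N)}.\tag{11}$$
The bound on computation limits the rate in every interval.

**Lemma 4.** *Under (11), every interval $J\subseteq(0,\ell]$ satisfies*
$$|\mathcal A\cap MJ|\le Mr(J)+o(N).$$
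*This also holds if the convolution is fixed arbitrarily for each $N$.*

The bound on the error probability limits the last interval further.

**Lemma 5.** *Under (11), for the PAC ensemble, every $J=(a,\ell]$ satisfies*
$$|\mathcal A\cap MJ|\le M\big[(r(J)-\ell E)^++1\big]+o(N).$$

**Theorem 2.** *Let $E>0$, and consider the PAC ensemble.*

*(a) For every $R<R(E)$ and all large $N$, there are data sets of rate at least $R$ and search-limited Fano decoders with bounded ANV and $P_e\le2^{-NE+o(N)}$.*

*(b) If a sequence of data sets and sequential decoders has $P_e\le2^{-NE+o(N)}$ and $\mathrm{ANV}\le2^{o(N)}$, then $\limsup K/N\le R(E)$.*

*(c) If the convolutions are chosen arbitrarily and only the frozen values are random, the hypotheses of (b) imply $\limsup K/N\le R(E)+E$.*

The proof of (b) also applies when the polar transform is replaced by the identity. In that case take singletons followed by a last interval of length $\lfloor\ell E/R_0\rfloor$. For $E<R_0$, Lemma 1(a) then bounds the rate by $R_0-E$. Any exponent above $(R_0-R)^+$ is therefore a gain due to polarization.

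## VI. Rates Above the Critical Rate

To evaluate (6), we must compare all partitions. The main tool is the following inequality.

**Lemma 6.** *Let the $N$ code bits be sent over independent BMS channels with Bhattacharyya parameters $\mathbf z$. For all $a\le b$,*
$$\Lambda_1(a,b]\le\log\frac{S_a(\mathbf z)}{S_b(\mathbf z)}=\sum_{a<i\le b}\log(1+\zeta_i(\mathbf z)).\tag{12}$$

Apply the lemma inside the block $T=((i-1)M,iM]$, whose underlying channel is $W_\ell^{(i)}$. For disjoint intervals $J\subseteq T$ it gives
$$\sum_J\Lambda_1(J)\le M\log\big(1+Z(W_\ell^{(i)})\big)=\Lambda_1(T).\tag{13}$$
One consequence is that a finite length determines $R(E)$ to any prescribed accuracy.

**Lemma 7.** *Let $\eta\le\min(E,1/2)$ be a power of two, and let $\ell=\eta^{-2/\eta}$. Then $R_\ell(E)-4\eta\le R(E)\le R_\ell(E)$.*

Rates above $R_{\rm cr}$ correspond to $\rho<1$. The next lemma returns to $\rho=1$ by changing the channel.

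**Lemma 8.** *For each $\rho\in(0,1]$ there is a BMS channel $V$, depending only on $W$ and $\rho$, such that for all $N$ and $J$,*
$$\Lambda_\rho(0,N]-\Lambda_\rho(J)\ge N\log(1+Z(V))-\Lambda_1^V(J).\tag{14}$$
*Here $\Lambda^V$ is computed for $V$. As $\rho\to1$, $Z(V)\to Z(W)$.*

The partition with a single interval gives
$$R_1(E)=\Big(\max_{0<\rho\le1}\frac{E_0(\rho,W)-E}{\rho}\Big)^+,$$
which is the inverse of the random-coding exponent. This partition remains optimal beyond the critical rate.

**Theorem 3.** *There is $R^*>R_{\rm cr}$, depending on $W$, such that*
$$R(E_r(R))=R\qquad\text{for all }0<R\le R^*.$$
*Consequently, for such $R$, every $E<E_r(R)$ and all large $N$, there is a PAC code of rate at least $R$ whose search-limited Fano decoder has $P_e\le2^{-NE}$, bounded ANV and $O(N\log^2N)$ average operations. The constants depend on $W$, $R$ and $E$. For $R_{\rm cr}\le R\le R^*$, no sequence of codes has an exponent larger than $E_r(R)$.*

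## VII. Rates Near Capacity

Let
$$\gamma_n=I(W)-2^{-n}\sum_{i=1}^{2^n}E_0\big(1,W_{2^n}^{(i)}\big)$$
be the gap of the polarized cutoff rate after $n$ steps. It tends to zero by channel polarization [9].

**Theorem 4.** *There is a constant $C_W$ such that, for $0<E\le1$ and $n=\lceil\log(1/E)\rceil$,*
$$\gamma_n\le I(W)-R(E)\le C_W\gamma_n,\qquad \gamma_n\ge0.78^n/C_W.$$

Thus every rate below capacity has a positive exponent with bounded ANV. The polarized cutoff rates do govern the computation, as proposed in [1], [2]. For exponent $E$, however, they must be taken at length about $1/E$, whatever the block length is. If $\gamma_n=2^{-n/\mu+o(n)}$, the best exponent at gap $g$ is $g^{\mu+o(1)}$.

The gap is always at least a constant times $E^{0.36}$, whereas unrestricted decoding needs only $O(\sqrt E)$. So Theorem 3 cannot extend to capacity. The extra term $E$ in Theorem 2(c) is also negligible here: as $E\to0$, no choice of convolution improves the gap by more than a factor $1+o(1)$.

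## VIII. Conclusion

We determined the rate–exponent trade-off of the PAC ensemble under sequential decoding with bounded average computation. It equals the reliability function of the channel on an interval above the critical rate, and its exponent stays positive up to capacity.

We have not determined the largest possible $R^*$, or given an efficient procedure for the offline design. The exact trade-off for the best individual convolution is also open, within the margin of Theorem 2(c).

## Appendix

We use the following consequence of Jensen's inequality:
$$\mathbb E_Q[\varphi]\le D(Q\|P)+\log\mathbb E_P[2^\varphi].\tag{15}$$

### A. Proof of Lemma 1

(a) The objective in (5) equals $|J|-\Lambda_\rho(J)-(1/\rho-1)NE$, and $0\le\Lambda_\rho(J)\le|J|$. So it is at most $|J|$, nonnegative at $\rho=1$, and negative for $\rho<\rho_0$.

Adding one index to $J$ raises $\Lambda_\rho$ by at most 1. At the right end this follows from the concavity of $x^{1/(1+\rho)}$, and at the left end from the convexity of $x^{1+\rho}$. Hence $r$ is monotone.

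If $E_0(1,W_N^J)\le NE$, the numerator in (5) is at most $\rho E_0(1,W_N^J)$, because $E_0$ is nondecreasing in $\rho$.

(b) By (4), the density in (7) defines a probability law with the stated conditional law, for every $\rho$. Its divergence is $d=\rho(h-\Lambda_\rho)$. This is continuous in $\rho$ and at most $\rho|J|$. If $d\le NE$ at $\rho=1$, take $\rho=1$. Otherwise choose $\rho$ with $d=NE$. In both cases
$$|J|-h+d=|J|-\Lambda_\rho-(1/\rho-1)NE\le r(J).\qquad\blacksquare$$

### B. Proof of Lemma 2

By Lemma 1(a), $\kappa$ is nondecreasing. By its definition, $\kappa(b)-\kappa(a)\le r(a,b]$. Both properties pass to $k$, and $k(N)=NR_N(E)$.

Put $m_i=\min_{j\ge i}\beta_j$. Then $m_0\le0$ and $0\le m_{i+1}-m_i\le1$. This gives the assertions about $K_i$ and $K$.

If $a+1\in\mathcal A$, then $m_a<m_{a+1}$, so $\beta_a=m_a<K_a+1=K_{a+1}$. For $b>a$ we have $1\le K_b\le m_b\le\beta_b$. This proves (9).

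Inequality (10) is immediate for $b<N$. Taking $a=t-1$ in the preceding paragraph gives $\beta_{t-1}<\beta_N$, and hence $k(a)<k(N)$ for every $a<t$. For such $a$, (6) gives
$$0<k(N)-k(a)=NR_N(E)-\kappa(a)\le(r(a,N]-NE)^+.$$
Therefore $k(N)-k(a)+NE\le r(a,N]$, which is (10) for $b=N$. $\blacksquare$

### C. Proof of Lemma 3

Let $\rho_b\ge\rho_0$ attain $r(a,b]$, and set $\rho_a=1$. Define the following function of $O=(\mathbf y,\mathbf u^a)$:
$$G_b=L^{1-\rho_b}\,2^{-\rho_bf_b}\Big(\sum_w\pi_b(w)^{\frac1{1+\rho_b}}\Big)^{1+\rho_b}.$$
Then $G_a=1$. For $b>a$, (4), (5) and (10) give
$$\log\mathbb E G_b=\rho_b\,(B_b-B_a-r(a,b])\le-\rho_0\delta(b-a).\tag{16}$$

Bound each indicator in $\nu_b(x)$ by $(x\pi_b(w)2^{f_b})^{1/(1+\rho_b)}$. This gives
$$\min\{\nu_b(x),L\}^2\le\nu_b(x)^{1+\rho_b}L^{1-\rho_b}\le xG_b.$$
Put $\tau=\rho_m/(1+\rho_m)$, which lies in $[\rho_0/2,1/2]$. A minimum is at most a weighted geometric mean, so
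$$\min\{\nu_b(x),L\}\le\min\{\sqrt{xG_b},L\}\le(xG_b)^\tau L^{1-2\tau}.$$

By (2), $Y_m=2^{-f_m}/\pi_m(\mathbf u_{(a,m]})$. Hence
$$L^{1-2\tau}\,\mathbb E[Y_m^\tau\mid O]=L^{1-2\tau}2^{-\tau f_m}\sum_w\pi_m(w)^{1-\tau}=G_m^{1-\tau}.$$
For every $s>0$, Hölder's inequality now gives
$$\mathbb E\min\{\nu_b(sY_m),L\}\le s^\tau\,\mathbb E[G_b^\tau G_m^{1-\tau}]\le s^\tau(\mathbb EG_b)^\tau(\mathbb EG_m)^{1-\tau}.$$
For $s=4^{2-\theta}$ we have $s^\tau\le2\cdot2^{-\rho_0(\theta-1)}$. The lemma follows from (16). $\blacksquare$

### D. Proof of Theorem 1

*Visits.* Condition on $(\mathbf u,\mathbf y)$. Let $a+1\in\mathcal A$, and let $b>a$ be in $\mathcal D$. There are $2^{K_b-K_{a+1}}$ nodes at depth $b$ whose paths first differ from the correct one at $a+1$. Index them by $\tilde{\mathbf v}+\mathbf v$. By (1), the labels of each such node on $(a+1,b]$ are uniform.

Let $n_{a,b,m,\theta}$ count those with metric at least $\Gamma_m+2(\theta-2)$. Its conditional mean is at most
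$$2^{K_b-K_{a+1}}\,2^{-(b-a-1)}\,2^{f_b}\,\nu_b(4^{2-\theta}Y_m)\le2\nu_b(4^{2-\theta}Y_m),\tag{17}$$
by (9). For $b=N$ the right side can be divided by $L$, because $B_N=\beta_N+NE$. For the correct node at depth $a$, the corresponding indicator is $n_{a,a,m,\theta}=\nu_a(4^{2-\theta}Y_m)$.

For $b<t$, (3) and the search limit give
$$C_b\le\sum_{a\le b}\ \sum_{m\ge a}\ \sum_{\theta\ge1}\min\{n_{a,b,m,\theta},L\}.$$
Use the concavity of $\min\{\cdot,L\}$, then (17) and Lemma 3, and sum the three geometric series. This gives $\mathbb EC_b\le A$. For $b\ge t$ we have $C_b\le2C_{t-1}$.

*Errors.* By Markov's inequality, the search limit is reached with probability at most $4A(N+1)/L$. By (3) and the case $b=N$ of (17), a wrong leaf is output with probability at most
$$\sum_{a}\sum_{m\ge a}\mathbb E\min\{1,\,2\nu_N(4Y_m)/L\}\le A/L.$$
The total is at most $9AN/L$. By channel symmetry, the counts $n_{a,b,m,\theta}$ have the same law for every fixed $\mathbf v$. So these bounds also hold for zero frozen values.

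*Operations.* Keep all intermediate arrays of the successive cancellation recursion [9]. A backward move then needs no recomputation. A visit at depth $i$, where $2^j$ is the largest power of two dividing $i$, costs $O(2^j)$ for the metric. A visit to the root costs $O(N)$.

For the convolution, use online multiplication [16]. At depth $i$, compute by FFT and store the contribution of $\mathbf v_{(i-2^j,i]}$ to positions $(i,i+2^j]$. This costs $O((j+1)2^j)$, and each label is a sum of $O(\log N)$ stored terms. One visit at every depth thus costs $O(N\log^2N)$ in total, and $\mathbb EC_i\le2A$ for every $i$. $\blacksquare$

### E. Proof of Lemma 4

Take $Q,h,d$ from Lemma 1(b) for $J=(a,b]$ at length $\ell$. Use the product of $M$ copies of $Q$, still denoted by $Q$, as a law of $X=\mathbf u_{MJ}$ and $O=(\mathbf y,\mathbf u^{Ma})$. Keep $\mathbf c$ independent of them.

Fix a small $\eta>0$. By the law of large numbers, the event
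$$\big|-\tfrac1M\log Q(X\mid O)-h\big|\le\eta\tag{18}$$
has $Q$-probability tending to 1. On this event (7) gives
$$dP/dQ\ge2^{-M(d+\eta)}.\tag{19}$$

Let $\Phi$ be the number of frozen positions in $MJ$, and put $G=2^{M(h-2\eta)-\Phi}$. Given $(O,\mathbf c)$, the decoder's ordering at depth $Mb$ is one of at most $2^\Phi$ orderings. If the correct node has rank at most $G$, then $X$ lies in a set of at most $2^\Phi G$ words determined by $(O,\mathbf c)$. The $Q$-probability that this happens together with (18) is at most $2^{-M\eta}$.

By (19), for large $M$ the rank exceeds $G$ with probability at least $\frac122^{-M(d+\eta)}$. In that case the decoder errs or makes more than $G$ visits. Since $Md\le NE$, (11) makes the error probability negligible in comparison when $\eta$ is small. Hence
$$2^{o(N)}\ge\tfrac14\,2^{M(h-d-3\eta)-\Phi}.$$
Letting $\eta\to0$ gives $\Phi\ge M(h-d)-o(N)$. Finally, $|J|-h+d\le r(J)$. The argument did not use the distribution of $\mathbf c$. $\blacksquare$

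### F. Proof of Lemma 5

Take $Q,h,d$ for $J=(a,\ell]$. For $a\le b\le\ell$ put
$$h_b=H_Q(\mathbf u_{(b,\ell]}\mid\mathbf y,\mathbf u^b),\qquad g_b=\ell-b-h_b+d.$$
Then $g_a\le r(J)$, $g_\ell=d\le\ell E$, and $0\le g_{b-1}-g_b\le1$. Fix the least $b\ge a$ with $g_b\le\ell E$. It satisfies $g_a-g_b\le(r(J)-\ell E)^++1$. The two steps below therefore prove the lemma.

*Step 1: $|\mathcal A\cap(Mb,N]|=o(N)$.*

At length $\ell$, let $q$ be the normalized square root of the posterior of $\mathbf u_{(b,\ell]}$, evaluated at the transmitted word. Then $2^{\Lambda_1(b,\ell]}=\mathbb E_P[1/q]$. By (15),
$$\Lambda_1(b,\ell]\ge\mathbb E_Q[-\log q]-d\ge h_b-d.$$
At length $N$, (8) gives $S_{i-1}\le2S_i$. So for $i\ge Mb$,
$$2^{-(N-i)}S_i(z)\ge2^{-(N-Mb)}S_{Mb}(z)\ge2^{-Mg_b}\ge2^{-NE}.$$

Suppose that $i\in\mathcal A$, that $i>Mb$, and that row $\mathbf g_i$ of the polar transform has weight at most $N^{0.9}$. Reveal all data bits except $v_i$ to the decoder. By (1), the difference of the two remaining codewords is uniform on $\mathbf g_i+\mathcal C_i$. Its weight $\omega$ therefore satisfies
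$$\mathbb E[z^\omega]\ge z^{N^{0.9}}2^{-(N-i)}S_i(z)\ge2^{-NE-o(N)}.$$
By Chernoff's theorem [17], the optimal error probability between two words at distance $\omega$ on a BMS channel is $z^\omega2^{-o(\omega)}$. Thus $P_e\ge2^{-NE-o(N)}$, uniformly in $i$, which contradicts (11).

Row $i$ has weight $2^j$, where $j$ is the number of ones in the binary expansion of $i-1$. So only $o(N)$ rows have weight above $N^{0.9}$, and Step 1 follows.

*Step 2: $|\mathcal A\cap(Ma,Mb]|\le M(g_a-g_b)+o(N)$.*

Suppose not. Then for some $\eta_0>0$ and infinitely many $M$, the number of frozen positions in $(Ma,Mb]$ is
$$\Phi\le M(h-h_b-\eta_0).$$
Use the product law $Q$ as in Appendix E, and fix $0<\eta<\eta_0$. For a word $x$ on $(Ma,N]$, let $x'$ be its prefix on $(Ma,Mb]$.

Call $x$ *typical* if $-\frac1M\log Q(x\mid O)$ and $-\frac1M\log Q(x'\mid O)$ are within $\eta$ of $h$ and $h-h_b$, respectively. Call a prefix *rich* if it has at least $2^{M(h_b-3\eta)}$ typical extensions. Given its prefix, a typical word has probability at most $2^{-M(h_b-2\eta)}$. So, with $Q$-probability tending to 1, $X$ is typical and $X'$ is rich.

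Given $(O,\mathbf c)$, group the rich prefixes by the frozen values they imply. At most $2^\Phi$ of them are alone in their group. Their total $Q$-probability is at most $2^{\Phi-M(h-h_b-\eta)}$, which tends to 0. By (19), with probability at least $\frac122^{-M(d+\eta)}$, the word $X$ is typical and the code tree has a wrong rich node at depth $Mb$ extending $\mathbf u^{Ma}$.

For some fixed $i\in(Ma,Mb]$, the same event with first difference at $i$ has probability at least $\frac1{2N}2^{-M(d+\eta)}$. By (1), this event depends only on $(\mathbf u,\mathbf y)$ and $c_1,\dots,c_{Mb-i}$. Condition on these, select such a node, and extend its difference $\tilde{\mathbf v}+\mathbf v$ by zeros. By (1) again, the resulting labels on $(Mb,N]$ are uniform. They complete a typical word with probability at least $2^{M(h_b-3\eta-\ell+b)}$.

The posterior $P(x\mid O)$ is proportional to $Q(x\mid O)^{1+\rho}$. Hence, with probability at least $\frac1{2N}2^{-M(g_b+4\eta)}$, some wrong codeword is at least $\alpha=2^{-4M\eta}$ times as likely as the correct one.

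This event has probability at most $(1+1/\alpha)P_e$. To see this, let $p_1\ge p_2$ be the two largest posterior probabilities of codewords. The event either comes with a maximum-likelihood error, or the most likely word is correct and $p_2\ge\alpha p_1$. The latter has probability at most $\mathbb E[p_2]/\alpha\le P_e/\alpha$.

Thus $P_e\ge2^{-NE-8M\eta-o(N)}$, which contradicts (11) for small $\eta$. $\blacksquare$

### G. Proof of Theorem 2

Part (a) follows from Lemma 2 and Theorem 1 with $\delta<R(E)-R$.

For (b), fix $0<E_1<E$, so that (11) holds with $E_1$ in place of $E$. Take a partition attaining $R_\ell(E_1)$. Apply Lemma 5 to its last interval and Lemma 4 to the others. This gives
$$\limsup K/N\le R_\ell(E_1)+1/\ell.$$
Each $r(J)$ is finite and convex as a function of the exponent, so $R_\ell$ is continuous on $(0,\infty)$. Let $E_1\uparrow E$, and then $\ell\to\infty$.

For (c), apply Lemma 4 to the last interval as well. This adds at most $E$ to the bound. $\blacksquare$

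### H. Proof of Lemma 6

*An averaging inequality.* Let $S$ be the multivariate weight enumerator of a binary linear code $\mathcal C$. Let $\xi_j\in[0,1]$ be independent random variables, and let $x_j\in[0,1]$ be constants. We claim that
$$\mathbb E\frac1{1+\xi_j}\le\frac1{1+x_j}\ \text{ for all }j\quad\Longrightarrow\quad\mathbb E\frac1{S(\boldsymbol\xi)}\le\frac1{S(\mathbf x)}.\tag{20}$$
By the MacWilliams identity, $S(\boldsymbol\xi)$ is a positive multiple of $\sum_{\mathbf e\in\mathcal C^\perp}\prod_j(1+(-1)^{e_j}\xi_j)$. So $S\ge0$ whenever all its arguments lie in $[-1,1]$. As a function of one argument it is therefore $\alpha+\beta\xi_j$ with $0\le\beta\le\alpha$. In terms of $w=1/(1+\xi_j)$,
$$\frac1S=\frac{w}{\beta+(\alpha-\beta)w},$$
which is concave and nondecreasing. Jensen's inequality, applied to one coordinate at a time, proves (20).

*The induction.* We prove (12) by induction on $N$. It is an equality for $N=1$.

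Write the codeword as $(\mathbf s+\mathbf t,\mathbf t)$, where $\mathbf s$ and $\mathbf t$ are the transforms of the two halves of $\mathbf u$. The first half sees independent BMS channels with Bhattacharyya parameters at most $z_j+z_j'-z_jz_j'\le z_j^-$. Given $\mathbf s$, the second half sees independent BMS channels with parameters $z_j^+$ [9], [15]. If $(a,b]$ lies in one half, the induction hypothesis and the monotonicity of the $\zeta_i$ give (12).

It remains to treat $a\le N/2\le b$. Put $b'=b-N/2$. For $\mathbf e\in\mathbb F_2^{N/2}$ define
$$z_j^{\mathbf e}=\begin{cases}z_jz_j',&e_j=0,\\[2pt] \dfrac{z_jz_j'}{z_j+z_j'-z_jz_j'},&e_j=1,\end{cases}$$
with $0/0=0$. We prove the stronger bound
$$2^{\Lambda_1(a,b]}\le\sum_{\mathbf e\in\mathcal C_a'}\frac{\prod_j(z_j+z_j')^{e_j}(1+z_jz_j')^{1-e_j}}{S'_{b'}(\mathbf z^{\mathbf e})}.\tag{21}$$
It implies (12), because $\mathbf z^{\mathbf e}\ge\mathbf z^+$ and the numerators sum to $S_a(\mathbf z)$.

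For pair $j$, suppress its two outputs from the notation. Let $p_j(s,t)$ be the joint density of $(s_j,t_j)$ and these outputs, and put
$$p_j(s)=\sum_tp_j(s,t),\qquad \xi_j(s)=\frac{2\sqrt{p_j(s,0)p_j(s,1)}}{p_j(s)},\qquad \psi_j(s)=\sum_t\sqrt{p_j(s,t)}.$$
Thus $\psi_j(s)^2=p_j(s)(1+\xi_j(s))$.

Given $(\mathbf y,\mathbf s)$, the posterior of $\mathbf t$ is a product law. Up to a translation, it is the posterior for binary symmetric channels with Bhattacharyya parameters $\xi_j(s_j)$. The induction hypothesis for the interval $(0,b']$ on those channels gives
$$\sum_{U\in\mathbb F_2^{N/2}/\mathcal C'_{b'}}\sqrt{P(\mathbf s,\,\mathbf t\in U,\,\mathbf y)}\le\frac{\prod_j\psi_j(s_j)}{\sqrt{S'_{b'}(\boldsymbol\xi(\mathbf s))}}.$$
Expand the square in (4), and apply the Cauchy–Schwarz inequality to the two enumerators in the denominator. This yields
$$2^{\Lambda_1(a,b]}\le\sum_{\mathbf e\in\mathcal C'_a}\ \sum_{\mathbf y,\mathbf s}\frac{\prod_j\psi_j(s_j)\psi_j(s_j+e_j)}{S'_{b'}(\bar{\boldsymbol\xi})},\qquad \bar\xi_j=\sqrt{\xi_j(s_j)\xi_j(s_j+e_j)}.$$

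For fixed $\mathbf e$, the numerator is a product measure over the pairs. We compute the mass of each factor and then apply (20). Let $W_x$ and $W'_x$ be the likelihoods of the two outputs of a pair under input $x$. For both values of $s$,
$$p_j(s)\xi_j(s)=\tfrac12\sqrt{W_0W_1W_0'W_1'}.\tag{22}$$
The sum of (22) over $s$ and the outputs is $z_jz_j'$.

If $e_j=0$, the weight is $p_j(s)(1+\xi_j(s))$, with total mass $1+z_jz_j'$. After normalization,
$$\mathbb E\frac1{1+\bar\xi_j}=\frac1{1+z_jz_j'}.$$

If $e_j=1$, the weight is
$$\psi_j(0)\psi_j(1)=\tfrac14\Big[\sqrt{W_0W_1}\,(W_0'+W_1')+(W_0+W_1)\sqrt{W_0'W_1'}\Big],$$
with total mass $z_j+z_j'$. If this mass is zero, the term vanishes. Otherwise, note that the weight is at least $\sqrt{p_j(0)p_j(1)}\,(1+\bar\xi_j)$. Its product with $\bar\xi_j/(1+\bar\xi_j)$ is therefore at least (22). After normalization,
$$\mathbb E\frac1{1+\bar\xi_j}\le1-\frac{z_jz_j'}{z_j+z_j'}=\frac1{1+z_j^{\mathbf e}}.$$
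Now (20) gives (21). $\blacksquare$

### I. Proof of Lemma 7

Take $N\ge\ell$ and a partition attaining $R_N(E)$. Measure lengths as fractions of $N$. We may assume that the last interval has length at least $\eta$. Indeed, a last interval of length $\eta\le E$ contributes zero, and shortening the other intervals does not increase (6).

For some $k\in\{1,\dots,1/\eta\}$, the intervals with lengths in $[\eta^{2k+1},\eta^{2k-1})$ have total length at most $\eta$. Call them medium, and call the others long or short. Divide $(0,N]$ into blocks of length $\sigma=\eta^{2k}\ge1/\ell$. Shrink each long interval to the union of the blocks it contains, and make every other block an interval of its own.

By Lemma 1(a) and (13), each of these other blocks $T$ satisfies
$$r(T)\le\sum_Jr(J)+\Big|T\setminus\bigcup_JJ\Big|,$$
where $J$ runs over the short intervals inside $T$. The uncovered positions have three sources:

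- the ends of long intervals, of total length at most $2\sigma\cdot\eta/\sigma=2\eta$;
- medium intervals, of total length at most $\eta$;
- short intervals crossing block boundaries, of total length at most $\eta\sigma/\sigma=\eta$.

Hence $R_\ell(E)\le R_N(E)+4\eta$. Let $N\to\infty$. $\blacksquare$

### J. Proof of Lemma 8

Let $\sigma(y)=\sum_xW(y|x)^{1/(1+\rho)}$. Define probability laws
$$q(x|y)=W(y|x)^{1/(1+\rho)}/\sigma(y),\qquad q(y)\propto\sigma(y)^{1+\rho}.$$
The joint law of input and output under $W$ is proportional to $q(y)q(x|y)^{1+\rho}$. Let $V$ be the channel whose joint law is proportional to $q(y)q(x|y)^2$. By symmetry this law has a uniform input, and $V$ is BMS. At $\rho=1$ we have $V=W$, and dominated convergence gives $Z(V)\to Z(W)$.

Extend $q$ to $N$ letters as a product, and regard it as a law of $(\mathbf u,\mathbf y)$. For $J=(a,b]$ put
$$\mathcal M_p(\mathbf y)=\sum_{\mathbf u^a}\Big[\sum_{\mathbf u_J}\Big(\sum_{\mathbf u_{(b,N]}}q(\mathbf u\mid\mathbf y)^p\Big)^{1/p}\Big]^p.$$
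Then $\mathcal M_1=1$, and (4) gives
$$2^{\rho(\Lambda_\rho(J)-\Lambda_\rho(0,N])}=\mathbb E_q\mathcal M_{1+\rho},\qquad 2^{\Lambda_1^V(J)-\Lambda_1^V(0,N]}=\mathbb E_q\mathcal M_2.$$

Let $\vartheta=2\rho/(1+\rho)$, so that $1/(1+\rho)=(1-\vartheta)+\vartheta/2$. Hölder's inequality, applied to the three sums from the inside out, gives
$$\mathcal M_{1+\rho}^{1/(1+\rho)}\le\mathcal M_1^{1-\vartheta}\mathcal M_2^{\vartheta/2},\qquad\text{that is,}\qquad \mathcal M_{1+\rho}\le\mathcal M_2^\rho.$$
By Jensen's inequality, $\mathbb E_q\mathcal M_{1+\rho}\le(\mathbb E_q\mathcal M_2)^\rho$. Since $\Lambda^V_1(0,N]=N\log(1+Z(V))$, this is (14). $\blacksquare$

### K. Proof of Theorem 3

Let $N\ge4$. Take any partition, and let $J^*=(a,b]$ be the interval containing $N/2$. We show that there is $\rho^*<1$, depending only on $W$, such that
$$\Lambda_\rho(J^*)+\sum_{J\ne J^*}\Lambda_1(J)\le\Lambda_\rho(0,N]\qquad(\rho^*\le\rho\le1).\tag{23}$$

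For $\mathbf p\in[0,1]^4$, define a measure $\mu_{\mathbf p}$ on $(0,N]$ as follows. The $i$th position of the $k$th quarter has mass $\log(1+\zeta_i(p_k))$, with $\zeta_i$ taken at length $N/4$. These masses are nondecreasing in $p_k$, and their sum over the quarter is $\frac N4\log(1+p_k)$. Write $m(x)=2x/(1+x^2)$, and let $\Omega$ be the complement of $J^*$.

*The other intervals.* Each of them lies in one half. The channels underlying the two halves have Bhattacharyya parameters at most $z_*=2z-z^2$ and $z^2$. By Lemma 6,
$$\sum_{J\ne J^*}\Lambda_1(J)\le\mu_{\mathbf p}(\Omega),\qquad \mathbf p=\big(m(z_*),\,z_*^2,\,m(z^2),\,z^4\big).\tag{24}$$

*The interval $J^*$.* Let $x=Z(V)$, with $V$ from Lemma 8 and $\rho$ close enough to 1 that $0<x<1$. We claim that
$$\Lambda_\rho(0,N]-\Lambda_\rho(J^*)\ge\mu_{\mathbf q}(\Omega),\qquad \mathbf q=\big(m(m(x)),\,m(x)^2,\,m(x^2),\,q_4\big).\tag{25}$$
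Here $q_4=x^4$ if $a\ge N/4$. If $a<N/4$, then $q_4=\chi(x)$ for a continuous function $\chi$ with $\chi(x)>x^4$. The first case is immediate from (12) and (14).

Let $a<N/4$. For the channel $V$, (21) reads
$$2^{\Lambda_1^V(J^*)}\le S_a(x)\,\mathbb E\big[1/S'_{b'}(\mathbf z^{\mathbf e})\big].$$
Here $\mathbf e$ is a vector of independent bits with odds $2x:(1+x^2)$ of being 1, conditioned on $\mathbf e\in\mathcal C_a'$. The entry $z_j^{\mathbf e}$ is $x^2$ if $e_j=0$, and $\hat x=x/(2-x)>x^2$ if $e_j=1$.

Factor $S'_{b'}$ by (8). The factors belonging to the third quarter are at least their values at $\mathbf e=\mathbf 0$. Those belonging to the fourth quarter multiply to an enumerator of length $N/4$, evaluated at $\xi_j=z_j^{\mathbf e}z_{j+N/4}^{\mathbf e}$.

Since $a<N/4$, membership in $\mathcal C_a'$ depends only on the sums $e_j+e_{j+N/4}$. Given these sums, the $\xi_j$ are independent and at least $x^4$. Each is at least $x^2\hat x$ with probability at least
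$$\varpi=\frac{4x^2}{4x^2+(1+x^2)^2}.$$
Define $\chi$ by
$$\frac1{1+\chi(x)}=\frac{\varpi}{1+x^2\hat x}+\frac{1-\varpi}{1+x^4}.$$
By (20), $\mathbb E[1/S'_{b'}(\mathbf z^{\mathbf e})]\le2^{-\mu_{\mathbf q}(b,N]}$. Also, $\log S_a(x)=N\log(1+x)-\mu_{\mathbf q}(0,a]$. Together with (14), these prove (25).

*Comparison.* At $x=z$ we have $q_1>p_1$ and $q_2>p_2$, because $m(z)>z_*$. We also have $q_3=p_3$ and $q_4\ge p_4$, and the last inequality is strict if $a<N/4$. The strict inequalities persist for $x$ near $z$. By monotonicity, $\mu_{\mathbf p}$ and $\mu_{\mathbf q}$ differ on any subset of quarter $k$ by at most
$$\frac N4\left|\log\frac{1+q_k}{1+p_k}\right|,$$
with equality on the whole quarter. There are three cases.

- If $a\ge N/4$, then $\Omega$ contains the first quarter. For $x$ near $z$, the surplus of $\mu_{\mathbf q}$ there exceeds any deficit in the third and fourth quarters.
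- If $a<N/4$ and $b<3N/4$, then $\Omega$ contains the fourth quarter. For $x$ near $z$, the surplus there exceeds any deficit in the third.
- If $a<N/4$ and $b\ge3N/4$, then $\Omega$ lies in the first and fourth quarters, where $\mu_{\mathbf q}\ge\mu_{\mathbf p}$ at every position.

Thus $\mu_{\mathbf q}(\Omega)\ge\mu_{\mathbf p}(\Omega)$ for all $x$ in a neighborhood of $z$ that does not depend on $N$ or on the partition. Since $x\to z$ as $\rho\to1$, (24) and (25) give (23).

*The exponent.* In (5), use $\rho$ for $J^*$ and 1 for the other intervals. Then (6) and (23) give
$$R_N(E)\ge\frac{E_0(\rho,W)-E}{\rho}\qquad(\rho^*\le\rho\le1).$$
Put $R^*=\partial_\rho E_0(\rho^*,W)$. Since $0<I(W)<1$, the information density of $W$ is not constant. So $E_0$ is strictly concave [8, Thm. 5.6.3], and $R^*>R_{\rm cr}$.

For $0<R\le R^*$, the maximum defining $E_r(R)$ is attained in $[\rho^*,1]$. Hence
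$$R\le R(E_r(R))\le R_1(E_r(R))=R.$$
Given $E<E_r(R)$, choose a positive $E_1$ strictly between them. The same $\rho$ gives $R(E_1)>R$. Apply Theorem 1 and the remark after it with exponent $E_1$ and $\delta<R(E_1)-R$. The last assertion of the theorem is the sphere-packing bound. $\blacksquare$

### L. Proof of Theorem 4

Let $Z_n$ and $H_n$ be the Bhattacharyya parameter and the conditional entropy of a uniformly chosen bit-channel of length $2^n$. We use the following standard relations for BMS channels [9], [15]:
$$Z^2\le H\le Z,\qquad Z^+=Z^2,\qquad Z\le Z^-\le2Z,\qquad H^-+H^+=2H,\qquad H^2\le H^+\le H.$$
Let $\varphi(x)=(\log(1/x))^{-0.9}$ for $0<x\le1/2$, and $\varphi(x)=0$ for $x>1/2$. Put
$$w_n=\mathbb E[H_n(1-H_n)],\qquad \phi_n=\mathbb E[\varphi(Z_n)].$$
Let $\ell=2^n$, so that $1\le\ell E<2$.

*Lower bound.* The partition into singletons and Lemma 1(a) give $R(E)\le R_\ell(E)\le I(W)-\gamma_n$. Also, for an absolute constant $c>0$,
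$$\gamma_n=\mathbb E[\log(1+Z_n)-H_n]\ge\mathbb E[\log(1+H_n)-H_n]\ge c\,w_n.\tag{26}$$

*Upper bound.* Let $N=M\ell$, and take any partition. We bound $\sum_J(|J|-r(J))$ block by block, using the $\ell$ blocks of length $M$. Call a block $T$ good if its channel has $Z_T\le1/2$.

The intervals contained in a good block contribute at most $M\log(1+Z_T)$ in total, by (13).

For every other interval $J$, take $Q$ from Lemma 1(b). Extend it to $(\mathbf u,\mathbf y)$ by the conditional law under $P$, which preserves $d\le NE<2M$. We have $|J|-r(J)\le H_Q(X\mid O)$. Use the chain rule to divide this entropy among the blocks that meet $J$. A block that is not good receives at most $M$ in total. A good block $T$ receives at most two terms. Each is at most the $Q$-entropy of $\mathbf u_T$ given $\mathbf y$ and the earlier blocks.

To bound that entropy, let $n_e$ count the hard-decision errors on the $M$ independent copies of the channel of $T$, and put $s=\log(1/Z_T)$. Under $P$, each decision is wrong with probability at most $Z_T$. Hence $\mathbb E_P2^{sn_e}\le2^M$, and (15) gives $\mathbb E_Qn_e\le3M/s$. The entropy in question is at most that of the error pattern. It is thus at most $Mh_2(\min\{1/2,3/s\})$, where $h_2$ is the binary entropy function.

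A good block therefore receives $O(M\varphi(Z_T))$ in all. Since $H_n>1/4$ whenever $Z_n>1/2$,
$$\Pr(Z_n>\tfrac12)\le\mathbb EH_n+4w_n=1-I(W)+4w_n.$$
Combining these bounds with (6) gives
$$I(W)-R(E)\le E+4w_n+O(\phi_n).\tag{27}$$

*Comparison of $\phi_n$ with $w_n$.* For a channel with entropy $H$, put $w=H(1-H)$. Its children have entropies $H\pm D$ with $0\le D\le w$. Their average value of $w$ is $w-D^2\ge w-w^2\ge\frac34w$.

The function $w-w^2$ is concave in $H$. So its average over the two children is smallest at $D=w$, where it equals
$$w(1-3w+6w^2-w^3)\ge\tfrac{39}{64}w.$$
Thus $w_{j+1}\ge\frac34w_j$ and $w_{j+2}\ge\frac{39}{64}w_j$. Since $0.78^2<39/64$,
$$w_n\ge\tfrac34\,(0.78)^{n-j}\,w_j\qquad(j\le n).\tag{28}$$

Next, $(1+2^{-0.9})/2<0.77$. So for $Z$ below a small absolute constant, the average of $\varphi$ over the two children is at most $0.77\varphi(Z)$. For $Z>2^{-1/2}$ this average is zero. In the remaining range it is at most 1, and $H(1-H)$ is bounded away from zero. Hence $\phi_{j+1}\le0.77\phi_j+O(w_j)$. By (28) and $w_0>0$,
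$$\phi_n\le0.77^n+O\Big(\sum_{j<n}0.77^{\,n-1-j}w_j\Big)=O(w_n).$$
Also $E<2^{1-n}=O(w_n)$. The upper bound now follows from (26) and (27). The bound on $\gamma_n$ follows from (26) and (28) with $j=0$. $\blacksquare$
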